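\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rad}{R^{\mathrm{ad}}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}

\title{\textbf{Adaptive Sampling: An Advantage in Minimax Learning?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning, adaptive cubature and sequential surveys let the values already observed decide what is observed next. For deterministic procedures on a symmetric convex class, it is classical that this improves the worst-case error by at most a constant factor. The corresponding statement for randomised procedures was recently disproved. Under squared error, the counterexamples leave open two basic cases in machine learning: reproducing kernel Hilbert spaces and bounded data, each observed through function values. This paper settles both. On a Hilbert ball, adaptation and non-linear estimation together reduce the minimax mean squared error by a factor of at most $16$, for every kernel, budget and noise level. For a population of $N$ values with bounded $p$th moment, $2\le p\le\infty$, the largest possible gain from adaptation is of exact order $\min\{p,\log N\}$, and two rounds of sampling attain it. For general normed spaces, non-adaptive linear procedures are uniformly optimal up to a constant if and only if the type 2 constant is bounded.
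\end{abstract}

\section{Introduction}

This paper asks how much a learner can gain by choosing its observations sequentially. The comparison is made in the minimax sense and at a fixed budget, with randomisation available to both the sequential learner and its competitor.

\subsection{Background}

Suppose that an unknown $f$ lies in the unit ball of a normed space and that a linear quantity $Sf$ is to be estimated from linear measurements. The target might be an integral, a population mean or the function itself. For deterministic procedures with exact measurements, adaptation improves the worst-case error by a factor of at most two \citep{Bakhvalov1971,Gal1980}. This result does not cover adaptive importance sampling or a randomised active learner, since randomisation can itself improve the rate of convergence.

Whether adaptation helps randomised procedures was asked by \citet{Novak1996}; see also \citet[Open Problem 20]{Novak2008}. \citet{Heinrich2023,Heinrich2024} and \citet{Kunsch2024} showed that it can help by a power of the sample size. Their examples use either an $\ell_1$-like input norm or a loss that is not Hilbertian. General limits on the gain were obtained by \citet{Krieg2024,Krieg2026}.

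For Hilbert balls and squared error, several special cases are understood. Adaptation is essentially useless when \emph{every} linear functional may be measured \citep{Novak1992}. The same holds for noiseless $L^2$ approximation from function values, up to a constant factor in the budget, since random function values are then as informative as general functionals \citep{Krieg2019,Cohen2022}. That comparison says nothing about integration, which one general functional solves exactly. For particular smoothness classes, matching rates have been computed directly \citep[e.g.][]{Bakhvalov1959,Castro2005}. To the best of our knowledge, the question has remained open for integration in a general reproducing kernel Hilbert space (RKHS).

A parallel question arises for bounded data. The worst-case analysis of surveys and network experiments \citep{Chen2020,Kandiros2026} treats samples that are drawn independently of the values. We are not aware of a general result on the cost of that restriction.

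\subsection{Contributions}

Our first contribution is an upper bound on the gain from adaptation that depends only on the input norm (Thm. \ref{thm:upper}). It allows any set of permitted measurements, any constraint on how they are combined and any level of Gaussian noise. For a Hilbert ball the bound is $16$, with no increase in the budget. As a consequence, the minimax risk of randomised cubature, and of active regression, is determined up to this factor in every separable RKHS by a variational formula for Gaussian posterior variances.

Our second contribution is to show that bounded data behave differently. Adaptation can gain a factor of order $\log N$ in estimating the mean of $N$ bounded values, and it can never gain more. The sharp order is obtained for every moment class with $p\ge2$ (Thm. \ref{thm:sharp}). Finally, we show that the geometric condition in the upper bound is necessary (Thm. \ref{thm:converse}).

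\subsection{Outline}

Sec. \ref{sec:background} defines the model and recalls the tools that we use. Sec. \ref{sec:methods} states the general results. Sec. \ref{sec:results} applies them to cubature and regression, and constructs the survey behind the logarithmic gain. Sec. \ref{sec:conclusion} discusses what remains open. Proofs are collected in Supplement \ref{app:proofs}.

\section{Background}\label{sec:background}

Sec. \ref{sec:procedures} defines three classes of procedure, Sec. \ref{sec:gaussian} recalls Gaussian conditioning, and Sec. \ref{sec:earlier} describes the earlier arguments on which ours build.

\paragraph{Set-Up:}
Let $(E,\|\cdot\|)$ be a non-zero real normed space that is either finite-dimensional or a separable Hilbert space, and let $F$ be its closed unit ball. A \emph{query} is a pair $q=(\ell,\sigma)\in E^*\times[0,\infty)$. Its response is $y=\ell(f)+\sigma\xi$, where $\xi$ is a fresh standard normal variable. A \emph{target} is a compact linear map $S$ from $E$ to a separable Hilbert space $(Y,|\cdot|)$. A \emph{design} $D=(q_1,\dots,q_k;S)$ consists of finitely many queries and a target.

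A \emph{problem} is an arbitrary non-empty set $\mathcal D$ of designs, called \emph{admissible}. Typically $S$ is the same throughout $\mathcal D$ and the queries are any $n$ function evaluations. The definition also covers unequal costs, forbidden combinations of queries, and targets chosen by the learner, as in selective prediction \citep{Drucker2013,Qiao2019}.

\paragraph{Notation:}
Write $[u]_+=\max\{u,0\}$. The space $\ell_p^N$ is $\mathbb R^N$ with the normalised norm $\|f\|_p=(N^{-1}\sum_i|f_i|^p)^{1/p}$, or the maximum norm if $p=\infty$. Its unit ball $F_p$ decreases with $p$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Adaptive and Non-Adaptive Procedures}\label{sec:procedures}

An \emph{adaptive} procedure uses a random seed and the responses so far to choose the next query or to stop. On stopping, it announces a target $S$ and an estimate $\hat S\in Y$. All rules are measurable, and every sequence of responses must lead to an admissible design. The \emph{risk} of the procedure is
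\[
\sup_{f\in F}\ \E\,|Sf-\hat S|^2 .
\]
A procedure is \emph{non-adaptive} if its design depends on the seed alone; its estimate may be any function of the responses. It is \emph{linear} if the seed selects, from a finite list, a design and weights $w_1,\dots,w_k\in Y$, and $\hat S=\sum_jw_jy_j$. The infima of the risk over these three classes satisfy
\[
\Rad\le\Rna\le\Rlin<\infty .
\]

\subsection{Gaussian Posterior Variance}\label{sec:gaussian}

For a Gaussian element $g\sim\mathcal N(0,V)$ of $E$ and a design $D$, define
\begin{equation}\label{eq:b}
b(V,D):=\inf_{w_1,\dots,w_k\in Y}\Big\{\E\Big|Sg-\sum_jw_j\ell_j(g)\Big|^2+\sum_j\sigma_j^2|w_j|^2\Big\}.
\end{equation}
Gaussian posterior means are linear in the data, so $b(V,D)$ is the trace of the posterior covariance of $Sg$. When $S$ is an integral, it is the posterior variance of Bayesian cubature, which depends on the states but not on the function values \citep[Prop. 1]{Briol2019}. This property survives adaptive selection of the design \citep[cf.][]{Wasilkowski1984}:

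\begin{fact}\label{fact:conditioning}
Run an adaptive procedure on $g\sim\mathcal N(0,V)$, drawn independently of the seed and the noise. Conditional on the seed and all responses, $g$ is Gaussian and the covariance of $Sg$ has trace $b(V,D)$, where $D$ is the realised design.
\end{fact}

\subsection{Earlier Lower-Bound Arguments}\label{sec:earlier}

Bounding a randomised risk from below by a Bayes risk is due to \citet{Bakhvalov1959}, and a corresponding minimax principle was given by \citet{Mathe1993}. Truncated Gaussian priors were used against adaptive procedures by \citet{Heinrich1992}; see also \citet{Kunsch2017}.

For a \emph{given} observation scheme, near-optimality of linear estimators has been established through least favourable covariances by \citet{Donoho1990}, \citet{Juditsky2018} and, for random designs, \citet{Pathak2024}. A related maximisation over covariances underlies the algorithm of \citet{Chen2020}, and type 2 has been used in the Gaussian sequence model by \citet{Neykov2025}. Our upper bound combines these two lines of argument. The design is included in the minimisation, so that duality returns a single Gaussian prior under which all admissible designs are difficult.

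\section{Methods}\label{sec:methods}

Sec. \ref{sec:lfp} identifies the risk of the best linear procedure, and Sec. \ref{sec:theory} compares it with the risk of the best adaptive procedure.

\subsection{Least Favourable Gaussian Priors}\label{sec:lfp}

Let $\mathcal V$ be the set of second moments $\int f\otimes f\,\mathrm d\mu(f)$ of probability measures $\mu$ on $F$. In finite dimensions this is the compact convex hull of $\{f\otimes f:f\in F\}$. In a Hilbert space it is the set of positive semi-definite operators of trace at most one.

\begin{proposition}\label{prop:duality}
For every problem,
\[
\Rlin=\max_{V\in\mathcal V}\ \inf_{D\in\mathcal D}\ b(V,D).
\]
\end{proposition}

\noindent No compactness or convexity of $\mathcal D$ is required. However, a Gaussian with covariance in $\mathcal V$ need not lie in $F$. Its size is controlled by
\[
T(E)^2:=\sup_{V\in\mathcal V}\E\|g\|^2,\qquad g\sim\mathcal N(0,V).
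\]
This is the \emph{Gaussian type 2 constant}: the least $T$ such that $\E\|\sum_i\xi_if_i\|^2\le T^2\sum_i\|f_i\|^2$ for all finite families in $E$, where the $\xi_i$ are independent standard normals. Always $T(E)\ge1$.

\begin{fact}\label{fact:type}
A Hilbert space has $T(E)=1$. For $p\in[2,\infty]$ and $N\ge3$, we have $T(\ell_p^N)^2\le\min\{p,\,2e\log N\}$.
\end{fact}

\subsection{Theoretical Properties}\label{sec:theory}

\subsubsection{A Bound on the Gain from Adaptation}

\begin{theorem}[Upper bound]\label{thm:upper}
For every problem on $E$,
\[
\Rad\ \le\ \Rlin\ \le\ 16\,T(E)^2\,\Rad .
\]
In particular, $\Rlin\le16\,\Rad$ if $E$ is a Hilbert space.
\end{theorem}

\noindent Both risks refer to the same set of admissible designs. This matters when the risk falls quickly with the budget, as it does for analytic kernels, since a constant factor in the budget is then worth much more than a constant factor in the risk.

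\subsubsection{Sharpness for Finite Populations}

A \emph{survey} is a problem on $\ell_p^N$ whose target is the mean $N^{-1}\sum_if_i$ and whose queries return individual values $f_i$ exactly. The set of queried units must belong to a given family of subsets of $\{1,\dots,N\}$, closed under taking subsets.

\begin{theorem}[Sharp order in $\ell_p^N$]\label{thm:sharp}
Let $p\in[2,\infty]$ and $N\ge3$. Every problem on $\ell_p^N$ satisfies
\[
\Rna\le C\min\{p,\log N\}\,\Rad .
\]
Conversely, there is a survey on $\ell_p^N$ for which
\[
\Rna\ge c\min\{p,\log N\}\,\Rad>0 ,
\]
and this gain is attained with two rounds of queries.
\end{theorem}

\noindent In the second statement the target is fixed and the non-adaptive competitor may use any estimator. The gain is therefore due to the sampling alone.

\subsubsection{Necessity of Type 2}

\begin{theorem}[Converse]\label{thm:converse}
On every finite-dimensional normed space $E$ there is a problem for which
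\[
\Rlin\ \ge\ \frac{T(E)}{80}\,\Rad\ >\ 0 .
\]
\end{theorem}

\noindent Here the procedure gains by estimating non-linearly and by choosing its target after seeing the data. The theorem does not separate these two effects.

\subsubsection{Summary}

The supremum of $\Rlin/\Rad$ over problems on a finite-dimensional space lies between $T(E)/80$ and $16T(E)^2$. It is thus bounded over a family of spaces exactly when their type 2 constants are bounded. For $\ell_p^N$ with $p\ge2$, the upper estimate has the correct order.

\section{Results}\label{sec:results}

The first two case studies concern a separable RKHS $\mathcal H$, with a measurable kernel $\kappa$ on an arbitrary measurable space $\mathcal X$. The third gives the construction for Thm. \ref{thm:sharp}.

\subsection{Case Study \#1: Randomised Cubature}

Let $\pi$ be a distribution on $\mathcal X$ with $\int\kappa(x,x)^{1/2}\,\mathrm d\pi(x)<\infty$, so that integration is continuous on $\mathcal H$. Suppose that any $n$ exact function values may be requested. Prop. \ref{prop:duality} and Thm. \ref{thm:upper} give the following.

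\begin{corollary}\label{cor:cubature}
Let
\[
B_n:=\max_g\ \inf_{x_1,\dots,x_n\in\mathcal X}\ \Var\Big[\int g\,\mathrm d\pi\ \Big|\ g(x_1),\dots,g(x_n)\Big],
\]
where $g$ ranges over centred Gaussian elements of $\mathcal H$ with $\E\|g\|_{\mathcal H}^2\le1$. Every randomised adaptive method with $n$ evaluations has risk at least $B_n/16$ on the unit ball of $\mathcal H$. Rules $\sum_{j=1}^nw_jf(x_j)$, with states and weights drawn before $f$ is evaluated, attain risks arbitrarily close to $B_n$.
\end{corollary}

\noindent Thus adaptive importance sampling, adaptive stratification and active Bayesian cubature improve on the best non-adaptive rule by a factor of at most four in worst-case root mean squared error. This holds uniformly over the kernel, the dimension and $n$. Moreover, any lower bound proved for randomised linear rules holds for all methods, up to the same factor.

\subsection{Case Study \#2: Active Kernel Regression}

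Suppose that $n$ labels $y=f(x)+\sigma\xi$ may be requested at points of a pool $\mathcal X_0\subseteq\mathcal X$. The loss is the squared $L^2(\nu)$ error, where $\int\kappa(x,x)\,\mathrm d\nu(x)<\infty$. The test distribution $\nu$ need not be supported on the pool. The embedding of $\mathcal H$ in $L^2(\nu)$ is Hilbert--Schmidt, so Thm. \ref{thm:upper} applies. When noise is present, the non-adaptive design can be simplified further.

\begin{corollary}\label{cor:regression}
Suppose that $\sigma>0$ and $\kappa(x,x)\le\kappa_0^2$ on $\mathcal X_0$. For every $\epsilon>0$ there are a distribution $\rho$ on $\mathcal X_0$ and a map $a:\mathcal X_0\to L^2(\nu)$ such that the estimator $n^{-1}\sum_{j=1}^na(x_j)y_j$, with $x_1,\dots,x_n$ drawn independently from $\rho$, has risk at most
\[
16\big(1+\kappa_0^2/\sigma^2\big)\Rad+\epsilon .
\]
\end{corollary}

\noindent At a bounded signal-to-noise ratio, independent sampling from one suitable distribution therefore matches every active learner up to a constant. No condition on eigenvalue decay or on a density ratio is needed.

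\subsection{Case Study \#3: A Survey in Which Adaptation Pays}\label{sec:survey}

\subsubsection{The Sampling Constraint}

Fix integers $L\ge2$ and $N\ge2^{21L}$, and put $K=\lfloor N/4^L\rfloor\ge2^{19L}$. Arrange $K4^L\ge N/2$ of the units as the leaves of $K$ complete binary trees of depth $2L$. The \emph{block} $B_v$ is the set of leaves below a node $v$. A sample $A\subseteq\{1,\dots,N\}$ is admissible if
\begin{equation}\label{eq:admissible}
\text{for some }t\in\{1,\dots,L\},\text{ at least }4^t\text{ nodes }v\text{ of depth }t\text{ satisfy }|A\cap B_v|\le L .
\end{equation}
The survey must leave a few large blocks, or many small ones, almost unobserved. The number $4^t$ makes the sum of the squared block sizes equal to $16^L$ at every depth. For convenience we estimate the total $\sum_if_i$, which multiplies all risks by $N^2$.

\subsubsection{A Two-Round Procedure}

Let $f_i'$ be $f_i$ clipped to $[-4,4]$, and set $\omega_i=(8+f_i')/12\in[1/3,1]$. A \emph{trial} consists of a depth $s$, uniform on $\{0,\dots,L-1\}$, a node $v$, uniform among the $K2^s$ nodes of that depth, and leaves $i_1,\dots,i_L$ drawn independently and uniformly from $B_v$. The trial is \emph{accepted} with probability $\prod_j\omega_{i_j}$. Using a separate coin, it is \emph{marked} with probability $3^{-s}$.

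\begin{enumerate}
\item Reserve two distinct trees uniformly at random, and independently draw $M=2^{8L}$ independent trials. If the trials lie in distinct unreserved trees, query their leaves. Otherwise go to Step 4.
\item Let $s$ be the depth of the first trial that is both accepted and marked. Select the nodes of the next $4^{s+1}$ accepted trials of depth $s$. If the trials run out first, go to Step 4.
\item For each selected node, omit one child, chosen by a fair coin. Query every unit outside the omitted blocks. Estimate the total of each omitted block by the total of its sibling, and stop.
\item Query every unit outside the reserved trees, and estimate the total of those trees by zero.
\end{enumerate}

The sample satisfies Eqn. \ref{eq:admissible} with $t=s+1$ after Step 3, and with $t=1$ after Step 4.

\begin{proposition}\label{prop:adaptive}
This procedure estimates the total with risk at most $C\,16^L/L^2$ on $F_L$.
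\end{proposition}

\begin{proposition}\label{prop:nonadaptive}
Every non-adaptive procedure estimates the total with risk at least $16^L/(648L)$ on $F_\infty$.
\end{proposition}

Predicting a block from its sibling at a random depth is the device of \citet{Drucker2013}, and it gives a squared error of order $1/L$ for the block mean. Tree-structured priors were used for the matching lower bound by \citet{Qiao2019}. The additional factor $1/L$ here comes from the acceptance step, which is an elementary Bernoulli factory \citep{Keane1994}. From only $L$ observations, it selects nodes with probability exactly proportional to the $L$th power of their mean weight. The average of this power can grow by at most $3^L$ over $L$ levels, and this forces the two children of a typical selected node to have means within $O(1/L)$ of each other.

\section{Conclusion}\label{sec:conclusion}

Under squared error, the minimax value of adaptation is limited by the type 2 constant of the model. It is bounded for kernel methods and can be logarithmic, but no larger, for bounded data. Several questions remain.

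\paragraph{Theory:}
The constant $16$ has not been optimised. For general spaces, we do not know whether Thm. \ref{thm:converse} holds with $T(E)^2$ in place of $T(E)$, or with $\Rna$ in place of $\Rlin$.

\paragraph{Computation:}
Prop. \ref{prop:duality} is an existence result. Finding a good non-adaptive design may be difficult, and an adaptive method may be cheaper to implement.

\paragraph{Interpretation:}
The results concern the worst case over a fixed ball and do not exclude large gains for individual functions. The constraint in Eqn. \ref{eq:admissible} was constructed to be extremal. It would be useful to know whether the constraints of network experiments or snowball sampling permit an unbounded gain.

\begin{thebibliography}{99}\small

\bibitem[Bakhvalov(1959)]{Bakhvalov1959}
N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.}, 4, 1959.

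\bibitem[Bakhvalov(1971)]{Bakhvalov1971}
N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. \emph{USSR Comput. Math. Math. Phys.}, 11, 1971.

\bibitem[Briol et~al.(2019)]{Briol2019}
F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne and D. Sejdinovic. Probabilistic integration: A role in statistical computation? \emph{Statist. Sci.}, 34, 2019.

\bibitem[Castro et~al.(2005)]{Castro2005}
R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. \emph{NeurIPS}, 2005.

\bibitem[Chen et~al.(2020)]{Chen2020}
J. Y. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. \emph{NeurIPS}, 2020.

\bibitem[Cohen and Dolbeault(2022)]{Cohen2022}
A. Cohen and M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. \emph{J. Complexity}, 68, 2022.

\bibitem[Donoho et~al.(1990)]{Donoho1990}
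D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Drucker(2013)]{Drucker2013}
A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5, 2013.

\bibitem[Gal and Micchelli(1980)]{Gal1980}
S. Gal and C. A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. \emph{Appl. Anal.}, 10, 1980.

\bibitem[Heinrich(1992)]{Heinrich1992}
S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \emph{J. Complexity}, 8, 1992.

\bibitem[Heinrich(2023)]{Heinrich2023}
S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

\bibitem[Heinrich(2024)]{Heinrich2024}
S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

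\bibitem[Juditsky and Nemirovski(2018)]{Juditsky2018}
A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Kandiros et~al.(2026)]{Kandiros2026}
V. Kandiros, C. Harshaw and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

\bibitem[Keane and O'Brien(1994)]{Keane1994}
M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4, 1994.

\bibitem[Krieg(2019)]{Krieg2019}
D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49, 2019.

\bibitem[Krieg et~al.(2024)]{Krieg2024}
D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

\bibitem[Krieg et~al.(2026)]{Krieg2026}
D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.

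\bibitem[Kunsch(2017)]{Kunsch2017}
R. J. Kunsch. High-dimensional function approximation: Breaking the curse with Monte Carlo methods. arXiv:1704.08213, 2017.

\bibitem[Kunsch et~al.(2024)]{Kunsch2024}
R. J. Kunsch, E. Novak and M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. \emph{J. Approx. Theory}, 2024.

\bibitem[Le~Cam(1986)]{LeCam1986}
L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem[Math\'e(1993)]{Mathe1993}
P. Math\'e. A minimax principle for the optimal error of Monte Carlo methods. \emph{Constr. Approx.}, 9, 1993.

\bibitem[Neykov(2025)]{Neykov2025}
M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. Preprint, 2025.

\bibitem[Novak(1992)]{Novak1992}
E. Novak. Optimal linear randomized methods for linear operators in Hilbert spaces. \emph{J. Complexity}, 8, 1992.

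\bibitem[Novak(1996)]{Novak1996}
E. Novak. On the power of adaption. \emph{J. Complexity}, 12, 1996.

\bibitem[Novak and Wo\'zniakowski(2008)]{Novak2008}
E. Novak and H. Wo\'zniakowski. \emph{Tractability of Multivariate Problems, Volume I}. EMS, 2008.

\bibitem[Pathak et~al.(2024)]{Pathak2024}
R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.

\bibitem[Qiao and Valiant(2019)]{Qiao2019}
M. Qiao and G. Valiant. A theory of selective prediction. \emph{COLT}, 2019.

\bibitem[Wald(1950)]{Wald1950}
A. Wald. \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem[Wasilkowski and Wo\'zniakowski(1984)]{Wasilkowski1984}
G. W. Wasilkowski and H. Wo\'zniakowski. Can adaption help on the average? \emph{Numer. Math.}, 44, 1984.

\end{thebibliography}

\newpage
\section*{Supplement}
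\appendix

\section{Proofs}\label{app:proofs}

\subsection{The Upper Bound}

\begin{proof}[Proof of Fact \ref{fact:conditioning}]
Suppose that, given the seed and the first $j-1$ responses, $g$ is Gaussian with covariance $V_{j-1}$, where $V_0=V$. The decision to continue and the next query $(\ell_j,\sigma_j)$ are functions of the conditioning variables. Conditioning further on $y_j$ therefore gives a Gaussian with covariance
\[
V_j=V_{j-1}-\frac{(V_{j-1}\ell_j)\otimes(V_{j-1}\ell_j)}{\ell_j(V_{j-1}\ell_j)+\sigma_j^2},
\]
with $V_j=V_{j-1}$ if the denominator vanishes. This recursion involves only the realised queries. The final covariance is thus the one that would arise had $D$ been fixed in advance. For a fixed design the posterior mean is linear, so the trace of the posterior covariance of $Sg$ is the infimum in Eqn. \ref{eq:b}.
\end{proof}

\begin{proof}[Proof of Prop. \ref{prop:duality}]
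Let $\mathcal Q$ be the Banach space of quadratic forms on $E$, with the supremum norm on $F$. In the Hilbert case, include only the forms given by compact self-adjoint operators. For $V\in\mathcal V$, write $\langle V,Q\rangle$ for the mean of $Q$ under any distribution with second moment $V$.

A design $D$ and weights $w$ determine a pair $(Q,v)\in\mathcal Q\times\mathbb R$ through
\[
Q(f)=\Big|Sf-\sum_jw_j\ell_j(f)\Big|^2,\qquad v=\sum_j\sigma_j^2|w_j|^2 .
\]
Then $b(V,D)=\inf_w\{\langle V,Q\rangle+v\}$. Let $\mathcal C$ be the convex hull of all such pairs with $D\in\mathcal D$, and put $h(Q)=\sup_{f\in F}Q(f)$. By the definition of a linear procedure,
\[
\Rlin=\inf_{(Q,v)\in\mathcal C}\{h(Q)+v\}.
\]
Since $h(Q)\ge\langle V,Q\rangle$, we have $\Rlin\ge\inf_Db(V,D)$ for every $V\in\mathcal V$.

For the reverse inequality, note that $h$ is continuous and sublinear. Hence
\[
\mathcal O=\{(Q,v):h(Q)+v<\Rlin\}
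\]
is non-empty, open, convex and disjoint from $\mathcal C$. By the Hahn--Banach theorem there are a non-zero $(\phi,\alpha)\in\mathcal Q^*\times\mathbb R$ and $\gamma\in\mathbb R$ such that $\phi(Q)+\alpha v$ is at most $\gamma$ on $\mathcal O$ and at least $\gamma$ on $\mathcal C$. Letting $v\to-\infty$ shows that $\alpha\ge0$. If $\alpha=0$, then $\phi$ is bounded above on all of $\mathcal Q$ and must vanish, a contradiction. We may therefore take $\alpha=1$, which gives
\[
\phi(Q)-h(Q)+\Rlin\le\gamma\qquad\text{for all }Q\in\mathcal Q .
\]
Taking $Q=0$ gives $\gamma\ge\Rlin$, and positive homogeneity gives $\phi\le h$.

We claim that $\phi=\langle V,\cdot\rangle$ for some $V\in\mathcal V$. In finite dimensions this holds because $h$ is the support function of the compact convex set $\mathcal V$. In the Hilbert case, the duality between compact and trace-class operators gives $\phi(Q)=\tr(VQ)$ for a self-adjoint trace-class $V$. Applying $\phi\le h$ to $Q=-\langle u,\cdot\rangle^2$ shows that $V\succeq0$. Applying it to finite-rank projections shows that $\tr V\le1$.

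Thus $\langle V,Q\rangle+v\ge\Rlin$ on $\mathcal C$, and so $b(V,D)\ge\Rlin$ for every $D\in\mathcal D$.
\end{proof}

\begin{proof}[Proof of Fact \ref{fact:type}]
In a Hilbert space, $\E\|g\|^2=\tr V$. Next let $2\le p<\infty$, and let $V$ be the second moment of a distribution on $F_p$. The triangle inequality in $\ell_{p/2}^N$ gives $\|(V_{ii})_i\|_{p/2}\le1$. Hence, for a standard normal $\xi$,
\[
\E\|g\|_p^2\le(\E\|g\|_p^p)^{2/p}\le(\E|\xi|^p)^{2/p}\le p .
\]
If $p\ge r:=2\log N$, including $p=\infty$, then $\|f\|_r\le\|f\|_p\le\sqrt e\,\|f\|_r$. In that case $T(\ell_p^N)^2\le e\,T(\ell_r^N)^2\le er$.
\end{proof}

The following standard estimate will be applied to posterior distributions, so the mean is arbitrary.

\begin{lemma}[Fourth moments]\label{lem:moments}
A Gaussian element $G$ satisfies $\E\|G\|^4\le3(\E\|G\|^2)^2$ in a separable Hilbert space, and $\E\|G\|^4\le5(\E\|G\|^2)^2$ in a finite-dimensional normed space.
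\end{lemma}

\begin{proof}
In a Hilbert space, if $G$ has mean $a$ and covariance $\Sigma$, then
\[
\Var\|G\|^2=2\tr\Sigma^2+4\langle a,\Sigma a\rangle\le2(\tr\Sigma+\|a\|^2)^2 .
\]
In a finite-dimensional space, write $G$ as an affine function of a standard normal vector. Then $\|G\|$ is a Lipschitz function of that vector, with squared constant
\[
\sup_{\|\theta\|_*\le1}\Var\theta(G)\le\E\|G\|^2 .
\]
The Gaussian Poincar\'e inequality gives $\Var\|G\|^2\le4(\E\|G\|^2)^2$.
\end{proof}

\begin{proof}[Proof of Thm. \ref{thm:upper}]
Let $V$ attain the maximum in Prop. \ref{prop:duality}, and put $\alpha=1/(8T(E)^2)\le1$. Run an arbitrary adaptive procedure on $g\sim\mathcal N(0,\alpha V)$, so that $\E\|g\|^2\le1/8$. Let $\mathcal F$ be generated by the seed and the responses, and set
\[
Z=Sg-\hat S,\qquad r=\E\big[|Z|^2\mid\mathcal F\big],\qquad u=\E\big[\|g\|^2\mid\mathcal F\big].
\]
Eqn. \ref{eq:b} shows that $b(\alpha V,D)\ge\alpha\,b(V,D)$. By Fact \ref{fact:conditioning}, therefore, $r\ge\alpha\Rlin$ almost surely.

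Both $Z$ and $g$ are Gaussian given $\mathcal F$. The Cauchy--Schwarz inequality and Lemma \ref{lem:moments} give
\[
\E\big[|Z|^2\|g\|^2\mid\mathcal F\big]\le\sqrt{15}\,ru\le4ru .
\]
The indicator of $\{g\in F\}$ is non-negative and is at least $1-\|g\|^2$. Consequently
\[
\E\big[|Z|^21_{\{g\in F\}}\mid\mathcal F\big]\ \ge\ r\,[1-4u]_+\ \ge\ \alpha\Rlin(1-4u).
\]
Since $\E u\le1/8$, taking expectations yields
\[
\E\big[|Z|^21_{\{g\in F\}}\big]\ \ge\ \frac{\alpha\Rlin}{2}\ =\ \frac{\Rlin}{16\,T(E)^2}.
\]
Conditioning on $g$ shows that the left-hand side is at most the risk of the procedure.
\end{proof}

\begin{proof}[Proof of Cor. \ref{cor:regression}]
Take a linear procedure with random states $X_1,\dots,X_n$ and weights $W_1,\dots,W_n$, padding with zero weights if necessary. Let $I$ be an independent uniform index, let $\rho$ be the law of $X_I$, and set $a(x)=n\,\E[W_I\mid X_I=x]$ on the finite support of $\rho$ and $a(x)=0$ elsewhere.

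The new estimator has mean $\E\sum_jW_jf(X_j)$. By Jensen's inequality, its squared bias is at most $\E|Sf-\sum_jW_jf(X_j)|^2$. Since $|f(x)|\le\kappa_0$ on the pool, its variance is at most
\[
\frac{\kappa_0^2+\sigma^2}{n}\int|a|^2\,\mathrm d\rho\ \le\ (\kappa_0^2+\sigma^2)\,\E\sum_j|W_j|^2 .
\]
At every $f\in F$, its mean squared error is thus at most $1+\kappa_0^2/\sigma^2$ times that of the linear procedure. Choose the latter with risk sufficiently close to $\Rlin$ and apply Thm. \ref{thm:upper}.
\end{proof}

\subsection{The Logarithmic Gain}

\begin{proof}[Proof of Prop. \ref{prop:adaptive}]
Fix $f\in F_L$. The trees contain at least half of the units, so the averages of $|f_i|^L$ and of $f_i^2$ over the leaves are at most $2$.

Extend the trials to an infinite independent sequence, and carry out the selection in Step 2 on this sequence, ignoring coincidences between trees. This defines a depth $s$ and $4^{s+1}$ selected nodes almost surely. They agree with those of the procedure whenever Step 3 is reached.

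\medskip\noindent\emph{Law of the selected nodes.}
Let $\omega_v$ be the average of $\omega_i$ over $B_v$. A trial at $v$ is accepted with probability $\omega_v^L$. Let $Z_t\in[3^{-L},1]$ be the average of $\omega_v^L$ over the nodes of depth $t$, and put $Z=\sum_{t=0}^{L-1}3^{-t}Z_t$. Then
\[
\mathbb P(s=t)=3^{-t}Z_t/Z .
\]
Given $s=t$, the selected nodes are independent, each with density $\omega_v^L/Z_t\le3^L$ relative to the uniform distribution on nodes of depth $t$.

Let $\delta_v$ be half the difference between the averages of $f$ over the left and right children of $v$. The error in Step 3 is a sum of $4^{s+1}$ terms $\pm2^{2L-s}\delta_v$ with independent fair signs. The contribution of Step 3 to the mean squared error is therefore at most
\begin{equation}\label{eq:step3}
4\cdot16^L\,\E\,\delta_v^2 ,
\end{equation}
where $v$ is the first selected node. Write $\delta_v=\delta_v'+\delta_v''$, according to the decomposition $f=f'+f''$ with $f''=f-f'$.

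\medskip\noindent\emph{The clipped part.}
The children of $v$ have mean weights $\omega_v\pm\eta_v$, where $\eta_v=\delta_v'/12$. Since $\omega_v\le1$, the binomial theorem gives
\[
\tfrac12\big\{(\omega_v+\eta_v)^L+(\omega_v-\eta_v)^L\big\}\ \ge\ \omega_v^L+\binom L2\omega_v^L\eta_v^2 .
\]
Averaging over the nodes of depth $t$, we obtain
\[
Z_{t+1}-Z_t\ \ge\ \binom L2Z_t\,\E[\eta_v^2\mid s=t].
\]
Now $3^{-L}Z_L\le3^{-L}\le Z_0$, so that
\[
\sum_{t=0}^{L-1}3^{-t}Z_{t+1}=3\sum_{t=1}^{L}3^{-t}Z_t\le3Z .
\]
Multiplying the preceding inequality by $3^{-t}/Z$ and summing over $t$ gives $\binom L2\E\eta_v^2\le2$. Hence
\begin{equation}\label{eq:clipped}
\E(\delta_v')^2\le1152/L^2 .
\end{equation}

\medskip\noindent\emph{The remainder.}
We have $(f_i'')^2\le f_i^21_{\{|f_i|>4\}}\le4^{2-L}|f_i|^L$. Also, $(\delta_v'')^2$ is at most the average of $(f_i'')^2$ over $B_v$. The bound on the density of $v$ therefore gives
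\begin{equation}\label{eq:remainder}
\E(\delta_v'')^2\le3^L\cdot4^{2-L}\cdot2=32\,(3/4)^L\le C/L^2 .
\end{equation}

\medskip\noindent\emph{The fallback.}
Let $J$ be the number of trials needed to complete the selection. A trial is accepted and marked with probability $Z/L\ge3^{-L}/L$. It is accepted and has a specified depth with probability at least $3^{-L}/L$. Thus
\[
\E J\le(1+4^L)L3^L\le2L\,12^L,\qquad\mathbb P(J>M)\le2L\,(12/256)^L\le L^{-2}.
\]
Whichever pair of trees is reserved, the probability that the first $M$ trials fail to lie in distinct unreserved trees is at most
\[
\frac{\binom M2+2M}{K}\le\frac{2M^2}{K}\le2\cdot8^{-L}\le L^{-2}.
\]
The trials are independent of the reserved pair. Given that pair, Step 4 is therefore reached with probability at most $2L^{-2}$. Its squared error is the squared total of the two reserved trees, whose expectation is at most $(2\cdot4^L)^2\cdot2$. Step 4 thus contributes at most $16\cdot16^L/L^2$.

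Combining this with Eqns. \ref{eq:step3}--\ref{eq:remainder} proves the result.
\end{proof}

\begin{proof}[Proof of Prop. \ref{prop:nonadaptive}]
We construct a prior on $F_\infty$ under which every fixed admissible sample has the stated Bayes risk. Averaging over the seed then proves the claim.

Attach independent fair signs $\varepsilon_v$ to the nodes of depths $1,\dots,L$. For a leaf $i$, let $h_i$ be $L^{-1/2}$ times the sum of the $L$ signs above it. Define
\[
m(h)=\tfrac18\max\{-4,\min\{h,4\}\}\in[-\tfrac12,\tfrac12].
\]
Given the signs, let the $f_i\in\{-1,1\}$ be independent with means $m(h_i)$. Units outside the trees take the value zero.

Fix an admissible $A$, and let $U$ be a set of $4^t$ nodes of depth $t$ as in Eqn. \ref{eq:admissible}. Their blocks are disjoint, and each has size $2^{2L-t}\ge2L$. Let $\mathcal G_0$ be generated by the signs outside $U$. Let $\mathcal G$ be generated by $\mathcal G_0$ together with all $f_i$ for which $i\in A$ or $i\notin\bigcup_{v\in U}B_v$. The Bayes risk is at least $\E\Var[\sum_if_i\mid\mathcal G]$.

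For $v\in U$ and $i\in B_v$, put $h_i^0=h_i-L^{-1/2}\varepsilon_v$, and define the $\mathcal G_0$-measurable quantity
\[
\Delta_v=\frac12\sum_{i\in B_v\setminus A}\big\{m(h_i^0+L^{-1/2})-m(h_i^0-L^{-1/2})\big\}.
\]
The conditional mean of $\sum_if_i$, given $\mathcal G$ and all the signs, is $\sum_{v\in U}\varepsilon_v\Delta_v$ plus a $\mathcal G$-measurable term. The likelihood factorises over the blocks, so the signs in $U$ remain independent given $\mathcal G$. The law of total variance gives
\begin{equation}\label{eq:variance}
\Var\Big[\sum_if_i\,\Big|\,\mathcal G\Big]\ \ge\ \sum_{v\in U}\Delta_v^2\,\Var[\varepsilon_v\mid\mathcal G].
\end{equation}

Given $\mathcal G_0$, let $P_\pm$ be the laws of $(f_i)_{i\in A\cap B_v}$ when $\varepsilon_v=\pm1$. In each coordinate the two means lie in $[-1/2,1/2]$ and differ by at most $1/(4\sqrt L)$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is therefore at most $1/(12L)$ per coordinate. There are at most $L$ coordinates, so Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. It follows that
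\[
\E\big[\Var[\varepsilon_v\mid\mathcal G]\ \big|\ \mathcal G_0\big]
=\sum_z\frac{2P_+(z)P_-(z)}{P_+(z)+P_-(z)}
\ \ge\ \sum_z\min\{P_+(z),P_-(z)\}\ \ge\ \frac12 .
\]

Every term of $\Delta_v$ is non-negative, and a leaf with $|h_i^0|\le3$ contributes $1/(8\sqrt L)$. By Chebyshev's inequality this event has probability at least $8/9$. As $|B_v\setminus A|\ge|B_v|/2$, we obtain $\E\Delta_v\ge|B_v|/(18\sqrt L)$. Taking expectations in Eqn. \ref{eq:variance} and using Jensen's inequality, the Bayes risk is at least
\[
4^t\cdot\frac12\cdot\frac{4^{2L-t}}{324L}=\frac{16^L}{648L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm. \ref{thm:sharp}]
The first statement follows from Thm. \ref{thm:upper} and Fact \ref{fact:type}.

For the second, let $L=\lfloor\min\{p,(\log_2N)/21\}\rfloor$. If $L\ge2$, then $F_\infty\subseteq F_p\subseteq F_L$. Props. \ref{prop:adaptive} and \ref{prop:nonadaptive} show that, for the survey in Sec. \ref{sec:survey}, $\Rna$ is at least $cL$ times the risk of the two-round procedure. Here $L$ is at least a constant multiple of $\min\{p,\log N\}$. Since $\Rna>0$, the first statement also gives $\Rad>0$.

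If $L<2$, then $N<2^{42}$. The survey that admits only the empty sample has $\Rna=\Rad=1$, and the claim holds after decreasing $c$.
\end{proof}

\subsection{The Converse}

\begin{proof}[Proof of Thm. \ref{thm:converse}]
Average a covariance attaining $T(E)$ with a positive definite element of $\mathcal V$. By Jensen's inequality, the resulting $V\in\mathcal V$ has $\E\|g\|^2\ge T(E)^2/2$. Choose coordinates in which $E=\mathbb R^d$ and $V=I$, and write $|\cdot|$ for the Euclidean norm.

Since $I$ is the second moment of a distribution on $F$, we have $|\theta|\le\|\theta\|_*$ for all $\theta$. Hence $\|x\|\le|x|$ for all $x$. Put $\tau=\E\|g\|$. The Poincar\'e inequality gives $\Var\|g\|\le1$. H\"older's inequality and Lemma \ref{lem:moments} give
\[
\tau^2\ \ge\ \frac{(\E\|g\|^2)^3}{\E\|g\|^4}\ \ge\ \frac{T(E)^2}{10}.
\]

Consider the problem in which each coordinate is queried once with unit noise, so that $y=f+\xi$ is observed with $\xi\sim\mathcal N(0,I)$. The target may be any $\langle\theta,f\rangle$ with $|\theta|=1$. Every design has $b(I,D)=1/2$. Thus $\Rlin\ge1/2$, and $\Rad>0$ by Thm. \ref{thm:upper}. If $\tau<1$, the claim follows from $\Rlin\ge\Rad$. For $\tau\ge1$ it suffices to prove that
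\begin{equation}\label{eq:goal}
\Rad\le12/\tau ,
\end{equation}
since $24\sqrt{10}<80$.

\medskip\noindent\emph{Reduction to a prior.}
We use the statistical minimax theorem \citep{Wald1950,LeCam1986}: if the parameter and action spaces are compact metric spaces, the loss is continuous and the model is continuous in total variation, then the minimax risk over randomised rules is the supremum of the Bayes risks. It applies here, since estimates can be restricted to a bounded interval.

Fix a prior on $F$. Let $m(y)\in F$ and $\Sigma(y)$ be the posterior mean and covariance, and let $\lambda(y)$ be the least eigenvalue of $\Sigma(y)$. The Bayes rule selects a corresponding eigenvector as its target, so the Bayes risk is $\E\lambda(y)$. Differentiation under the integral shows that $m$ is smooth, with bounded Jacobian $\nabla m=\Sigma$.

\medskip\noindent\emph{An interpolation estimate.}
For $\epsilon\in(0,1)$, let $\varphi(x)=\E\|x+\epsilon g\|$. This function is smooth, even and convex, with bounded Hessian. It satisfies
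\[
\|x\|\le\varphi(x)\le\|x\|+\epsilon\tau,\qquad\|\nabla\varphi(x)\|_*\le1 .
\]
Fix $f\in F$, take $g$ independent of $\xi$, and for $r\in[0,1]$ put
\[
\xi_r=r\xi+\sqrt{1-r^2}\,g,\qquad H(r)=\E\big\langle m(f+\xi),\nabla\varphi(\xi_r)\big\rangle .
\]
Then $H(1)\le1$, and $H(0)=0$ because $\nabla\varphi$ is odd. For $r<1$, Gaussian integration by parts gives
\begin{equation}\label{eq:derivative}
H'(r)=\E\tr\big[\Sigma(f+\xi)\nabla^2\varphi(\xi_r)\big]\ \ge\ \E\big[\lambda(f+\xi)\,\Delta\varphi(\xi_r)\big],
\end{equation}
where $\Delta\varphi\ge0$ is the Laplacian. A second integration by parts, followed by convexity, gives
\begin{align*}
(1-r^2)\,\E[\Delta\varphi(\xi_r)\mid\xi]
&=\E\big[\langle\xi_r-r\xi,\nabla\varphi(\xi_r)\rangle\mid\xi\big]\\
&\ge\E[\varphi(\xi_r)\mid\xi]-\varphi(r\xi)\\
&\ge(1-r)\tau-r\|\xi\|-\epsilon\tau .
\end{align*}
In the last line we used the symmetry of $g$, which gives $\E[\|\xi_r\|\mid\xi]\ge\sqrt{1-r^2}\,\tau\ge(1-r)\tau$. Consequently
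\[
\E[\Delta\varphi(\xi_r)\mid\xi]\ \ge\ \big[(1-\epsilon)\tau-r(\tau+\|\xi\|)\big]_+ .
\]
Substitute this in Eqn. \ref{eq:derivative}, integrate over $r\in[0,1]$ and let $\epsilon\to0$. We obtain
\begin{equation}\label{eq:weighted}
\E\Big[\frac{\lambda(f+\xi)}{\tau+\|\xi\|}\Big]\le\frac2{\tau^2}.
\end{equation}
This holds for each $f\in F$, and hence also when $f$ is drawn from the prior.

\medskip\noindent\emph{The Bayes risk.}
Let $\mathcal A=\{\|y\|\le2\tau+1\}$. On $\mathcal A$ we have $\|\xi\|\le2\tau+2\le4\tau$, so Eqn. \ref{eq:weighted} gives $\E[\lambda(y)1_{\mathcal A}]\le10/\tau$.

On $\mathcal A^c$ we have $\|\xi\|>2\tau$, so $\mathbb P(\mathcal A^c)\le\tau^{-2}$ by Chebyshev's inequality. Moreover, $\lambda(y)\le\E[(f_1-y_1)^2\mid y]$ and $\mathcal A$ is determined by $y$. Therefore
\[
\E[\lambda(y)1_{\mathcal A^c}]\le\E[\xi_1^21_{\mathcal A^c}]\le\sqrt3/\tau .
\]
Every prior thus has Bayes risk at most $12/\tau$, which proves Eqn. \ref{eq:goal}.
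\end{proof}

\end{document}
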